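\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\boldsymbol{\Delta}}

\newcommand{\mainstatement}{%
Suppose $|\X_1| = \dots = |\X_n|$. For a real matrix $\m{K}$ indexed by $\X$, the following are equivalent:
\begin{enumerate}
    \item[(i)] the entry $\m{K}_{\m{x}, \m{x}'}$ depends only on $h(\m{x}, \m{x}')$;
    \item[(ii)] $\m{K}$ is a real linear combination of heat kernels;
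    \item[(iii)] $\m{K} = F(\Lap)$ for some $F : \mathbb{R} \to \mathbb{R}$.
\end{enumerate}
In particular, the Hamming kernels on $\X$ are exactly the $\Phi$-kernels on $\G$.}

\title{Heat Kernels Suffice: A Short Proof that \\ Hamming Kernels and $\Phi$-Kernels Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Kernels for Bayesian Optimization (BO) over categorical variables are commonly built from the Hamming distance or from the Laplacian of the Hamming graph. Doumont, Picheny, Borovitskiy and Moss showed that the two constructions give the same class of kernels when all variables have equally many categories. Their proof, like the shorter ones available in algebraic combinatorics, studies the graph through its automorphisms, its intersection numbers or its eigenspaces. We give a proof that needs none of these. One matrix exponential shows that heat kernels are exponentials of the Hamming distance, and interpolation then shows that each class consists of the positive semi-definite linear combinations of heat kernels. As a complement, we determine when each of the two inclusions holds for variables of unequal sizes.
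\end{abstract}

\section{Introduction}
Expensive black-box functions of categorical variables are often optimized with a Gaussian-process surrogate, which requires a kernel on a product of finite sets. Two recipes are in common use. \texttt{CASMOPOLITAN} \citep{wan2021} and \texttt{Bounce} \citep{papenmeier2023} apply a function to the Hamming distance, whereas \texttt{COMBO} \citep{oh2019} applies a function to a graph Laplacian.

\citet{doumont2025} relate these recipes in two stages. Their Theorem~5 identifies the kernels of \texttt{CASMOPOLITAN} and \texttt{COMBO} with heat kernels, by reparameterizing a formula of \citet{kondor2002}. Their main structural result, Theorem~9, says that for sets of equal size the two recipes produce the same \emph{class} of kernels. It is proved separately, over several pages, and heat kernels play no part in the argument.

In this paper, we show that the heat-kernel case already implies the general one, because heat kernels linearly span both classes. First, we fix notation and review the known proofs (Section~\ref{sec:background}). We then state the equivalence, compare our argument with the earlier ones, and turn to sets of unequal size (Section~\ref{sec:unifying}). Finally, we discuss the scope of our contribution (Section~\ref{sec:conclusion}). The complete proof of the equivalence is Appendix~\ref{app:main}, which relies only on the definitions and on elementary linear algebra.

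\section{Background and related work} \label{sec:background}
Below, we describe the input space and its graph (Section~\ref{sec:spaces}), followed by the existing routes to the equivalence (Section~\ref{sec:known}).

\subsection{Combinatorial spaces and Hamming graphs} \label{sec:spaces}
Let $\X = \X_1 \times \dots \times \X_n$, where $\X_i$ is a finite set with $g_i \geq 1$ elements. The \emph{Hamming distance} $h(\m{x}, \m{x}')$ counts the indices $i$ with $x_i \neq x_i'$, and the \emph{Hamming graph} $\G$ joins two points of $\X$ when their distance is one. With $\m{A}$ denoting its adjacency matrix, the Laplacian of $\G$ is $\Lap = \sum_i (g_i - 1) \m{I} - \m{A}$. Given an orthonormal eigenbasis $\m{f}_j$ of $\Lap$, with eigenvalues $\lambda_j$, and any $F : \mathbb{R} \to \mathbb{R}$, we write
\[
    F(\Lap) = \sum_{j=1}^{|\X|} F(\lambda_j) \, \m{f}_j \m{f}_j^{\top}.
\]
Throughout, a \emph{kernel} is a real symmetric positive semi-definite matrix indexed by $\X$, and $\propto$ denotes equality up to a positive scalar factor.

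\subsection{Existing proofs of the equivalence} \label{sec:known}
In the language of algebraic combinatorics, the equivalence says that $\m{A}$ generates the Bose--Mesner algebra of the Hamming scheme. This fact is classical \citep{delsarte1973, brouwer1989}, so the proofs from that literature are the ones to improve on.

\paragraph{Symmetry-based proofs} \citet{doumont2025} pass through a third class, the kernels invariant under all automorphisms of $\G$, as \citet{borovitskiy2023} did for binary variables. They describe the automorphism group, find its orbits on pairs, and compute the action of a general Hamming kernel on a product eigenbasis. A shorter folklore version checks that automorphisms act transitively on the pairs at each distance, so that the entries of every power of $\m{A}$ depend only on $h$. It then shows that $\m{I}, \m{A}, \dots, \m{A}^n$ are linearly independent by considering walks \citep[Proposition~2.5]{vandam2016}, and compares dimensions.

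\paragraph{Recurrence-based proofs} The textbook argument \citep[Section~2.5]{vandam2016} uses the indicator matrices $\m{A}_d$ of the relations $h = d$. For a common size $g$, counting neighbors gives the intersection numbers in the recurrence
\[
    \m{A} \m{A}_d = (n-d+1)(g-1) \m{A}_{d-1} + d(g-2) \m{A}_d + (d+1) \m{A}_{d+1}.
\]
By induction, each power of $\m{A}$ is a combination of the $\m{A}_d$, and each $\m{A}_d$ is a polynomial in $\m{A}$. Both this proof and the folklore one still need interpolation to pass from polynomials in $\m{A}$ to arbitrary functions of $\Lap$.

\paragraph{Generating-function proofs} The closest argument to ours is that of \citet[Lemma~4.1]{godsil2010}, a matrix form of the MacWilliams identities. It expands a Kronecker power once in the distance matrices and once in a family of product projections. Comparing coefficients, under a linear substitution and under its inverse, expresses each family through the other. To reach the equivalence, one then identifies these projections with the eigenspaces of $\Lap$. \citet[Corollary~2.16]{deville2017} likewise uses the Kronecker factorization of the matrix $[z^{h(\m{x}, \m{x}')}]$ to compute spectra.

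\section{Unification through heat kernels} \label{sec:unifying}
In this section, we define the two classes (Section~\ref{sec:classes}) and show that heat kernels span both (Section~\ref{sec:span}). We then explain what this saves (Section~\ref{sec:compare}) and consider sets of different sizes (Section~\ref{sec:unequal}).

\subsection{Hamming- and graph-based kernels} \label{sec:classes}
We use the two classes of \citet{doumont2025}, the second of which goes back to \citet{smola2003}. In each, we single out the exponentials.

\begin{definition}
    A \emph{Hamming kernel} is a kernel whose $(\m{x}, \m{x}')$ entry depends only on $h(\m{x}, \m{x}')$, or equivalently on its square root. For $\gamma > 0$, the \emph{RBF kernel} $\m{R}_\gamma$ is the matrix with entries $e^{-\gamma h(\m{x}, \m{x}')}$.
\end{definition}

\begin{definition}
    A \emph{$\Phi$-kernel} is a matrix $\Phi(\Lap)$ with $\Phi : \mathbb{R} \to [0, \infty)$. For $\beta > 0$, the \emph{heat kernel} is the matrix exponential $e^{-\beta \Lap}$.
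\end{definition}

\subsection{Heat kernels span both classes} \label{sec:span}
Our argument combines two known facts. The first is the formula of \citet{kondor2002}, which we rederive: when all sets have size $g$,
\begin{equation} \label{eq:closed}
    e^{-\beta \Lap} \propto \m{R}_\gamma, \qquad \text{where } (e^{\beta g} - 1)(e^{\gamma} - 1) = g.
\end{equation}
The second is that every function on a finite set of real numbers is a linear combination of decaying exponentials. As a result, the left-hand sides of Equation~\ref{eq:closed} span all functions of $\Lap$, and the right-hand sides span all functions of $h$. This gives the following theorem, whose last sentence is Theorem~9 of \citet{doumont2025}.

\begin{theorem} \label{thm:main}
    \mainstatement
\end{theorem}
\begin{proof}
    Given in Appendix~\ref{app:main}.
\end{proof}

Interpolating along ordinary and entrywise powers of a matrix is a standard device in counting complexity, where the two operations are called stretching and thickening \citep{dyer2000, cai2026}. Our contribution is the observation that interpolation reduces the whole equivalence to Equation~\ref{eq:closed}. We are not aware of an earlier proof along these lines.

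\subsection{Comparison with existing proofs} \label{sec:compare}
Equation~\ref{eq:closed} is the only property of $\G$ that the proof uses, and it takes a few lines to derive.

\paragraph{No symmetries or counting} The folklore and textbook proofs need interpolation, as ours does. On top of it, the former needs automorphisms, walks and a dimension count, and the latter needs intersection numbers, a recurrence and induction. In both cases, we replace all of these with one matrix exponential.

\paragraph{No diagonalization} The generating-function proof uses a Kronecker power, as ours does. Recognizing that power as $e^{-\beta \Lap}$ makes it a function of $\Lap$ from the outset, so there are no projections to construct, group or match with eigenspaces. We never determine an eigenvector or eigenvalue of $\Lap$, or even the number of distinct eigenvalues.

\subsection{Extending to sets of unequal size} \label{sec:unequal}
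The results of this section are not needed for Theorem~\ref{thm:main}. Since the calculation behind Equation~\ref{eq:closed} treats one coordinate at a time, it allows a separate size and parameter for each. For completeness, we record that this recovers Theorem~5 of \citet{doumont2025}. Here, $\delta$ is the Kronecker delta and $\Lap_i$ is the Laplacian of the complete graph on $\X_i$.

\begin{proposition} \label{prop:ard}
    For arbitrary sizes $g_i$, the relations
    \[
        \rho_i = \frac{1 - e^{-\beta_i g_i}}{1 + (g_i - 1) e^{-\beta_i g_i}} = e^{-\ell_i / n}
    \]
    put $\beta_i > 0$, $\rho_i \in (0,1)$ and $\ell_i > 0$ in bijection. Under them, the \texttt{COMBO} kernel $\bigotimes_i e^{-\beta_i \Lap_i}$ and the \texttt{CASMOPOLITAN} kernel $\big[\exp\big(\frac{1}{n} \sum_i \ell_i \, \delta(x_i, x_i')\big)\big]$ are both proportional to $\big[\prod_i \rho_i^{1 - \delta(x_i, x_i')}\big]$.
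\end{proposition}
\begin{proof}
    Given in Appendix~\ref{app:ard}.
\end{proof}

In contrast, \citet{doumont2025} show by example that the equivalence of the two classes can fail for unequal sizes. We can say exactly when each inclusion holds. Sets with one element affect neither $h$ nor $\Lap$, so we discard them.

\begin{proposition} \label{prop:unequal}
    Suppose $g_i \geq 2$ for all $i$.
    \begin{enumerate}
        \item[(a)] Every $\Phi$-kernel is a Hamming kernel if and only if $g_1 = \dots = g_n$.
        \item[(b)] Every Hamming kernel is a $\Phi$-kernel if and only if, whenever $S, T \subseteq \{1, \dots, n\}$ satisfy $\sum_{i \in S} g_i = \sum_{i \in T} g_i$, the lists $(g_i)_{i \in S}$ and $(g_i)_{i \in T}$ agree up to order.
    \end{enumerate}
\end{proposition}
\begin{proof}
    Given in Appendix~\ref{app:unequal}.
\end{proof}

\section{Discussion and conclusion} \label{sec:conclusion}
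We have derived the equivalence of Hamming kernels and $\Phi$-kernels from the closed form of the heat kernel and interpolation alone. The proof also gives both classes a common description: for sets of equal size, they are the positive semi-definite linear combinations of heat kernels. Apart from sets with one element, equal size is necessary as well as sufficient.

\paragraph{Limitations} The equivalence and both of our ingredients are known, so what we offer is a simpler derivation. The classical arguments of Section~\ref{sec:known} are already short, and our gain over them lies more in the structure we avoid than in length. They also yield things that ours does not: the recurrence applies to every distance-regular graph, and the generating function gives the change of basis explicitly through Krawtchouk polynomials. Lastly, the coefficients in Theorem~\ref{thm:main}(ii) can be negative, so a Hamming kernel need not be a mixture of heat kernels.

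\newpage
\appendix

\section{Proofs} \label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

\begin{restated}
    \mainstatement
\end{restated}

\begin{proof}
Let $g$ be the common size, $\m{J}$ the $g \times g$ all-ones matrix, and $\m{J}^{(i)} = \m{I} \otimes \dots \otimes \m{J} \otimes \dots \otimes \m{I}$, with $\m{J}$ in position $i$. The entries of $\m{J}^{(i)}$ indicate whether two points agree outside coordinate $i$, so $\Lap = ng \m{I} - \sum_i \m{J}^{(i)}$. The $\m{J}^{(i)}$ commute, and $\m{J}^2 = g \m{J}$ gives $e^{\beta \m{J}} = \m{I} + t \m{J}$ with $t = (e^{\beta g} - 1)/g$. Therefore,
\[
    e^{-\beta \Lap}
    \;\propto\; (\m{I} + t \m{J})^{\otimes n}
    \;=\; \Big[ (1+t)^{n - h(\m{x}, \m{x}')} \, t^{h(\m{x}, \m{x}')} \Big]_{\m{x}, \m{x}'}
    \;\propto\; \m{R}_\gamma,
    \qquad \gamma = \ln(1 + 1/t).
\]
As $\beta$ ranges over $(0, \infty)$, so do $t$ and $\gamma$. Hence heat kernels and RBF kernels have the same linear span.

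Next, every real function on distinct reals $s_1, \dots, s_N$ has the form $s \mapsto \sum_{m=1}^N a_m e^{-ms}$, since the Vandermonde matrix $[(e^{-s_j})^m]_{j,m=1}^N$ has distinct nonzero nodes. On the eigenvalues of $\Lap$, this writes any matrix in (iii) as $\sum_m a_m e^{-m \Lap}$. On $\{0, \dots, n\}$, it writes any matrix in (i) as $\sum_m a_m \m{R}_m$. Thus (iii) and (i) each imply (ii). Conversely, a combination of heat kernels satisfies (iii), and it satisfies (i) because it is also a combination of RBF kernels.

Finally, $F(\Lap)$ is positive semi-definite exactly when all $F(\lambda_j) \geq 0$, in which case it equals $\Phi(\Lap)$ for $\Phi = \max(F, 0)$. So the kernels satisfying (iii) are the $\Phi$-kernels, while those satisfying (i) are by definition the Hamming kernels.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ard}} \label{app:ard}

\begin{proof}
Let $\m{J}_i$ be the $g_i \times g_i$ all-ones matrix, so that $\Lap_i = g_i \m{I} - \m{J}_i$. As above, $e^{-\beta_i \Lap_i} \propto \m{I} + t_i \m{J}_i$ with $t_i = (e^{\beta_i g_i} - 1)/g_i$. After division by $1 + t_i$, this matrix has diagonal entries $1$ and off-diagonal entries
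\[
    \frac{t_i}{1 + t_i} = \frac{e^{\beta_i g_i} - 1}{e^{\beta_i g_i} + g_i - 1} = \rho_i.
\]
Taking the Kronecker product proves the claim for \texttt{COMBO}. For \texttt{CASMOPOLITAN}, divide by the diagonal value $\exp(\frac{1}{n} \sum_i \ell_i)$. Both $\beta_i \mapsto t_i / (1 + t_i)$ and $\ell_i \mapsto e^{-\ell_i / n}$ are bijections from $(0, \infty)$ to $(0, 1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unequal}} \label{app:unequal}

\begin{proof}
For arbitrary sizes, $\Lap$ is the sum of the commuting matrices $\m{I} \otimes \dots \otimes \Lap_i \otimes \dots \otimes \m{I}$.

(a) Equal sizes suffice by Theorem~\ref{thm:main}. For the converse, apply Proposition~\ref{prop:ard} to the $\Phi$-kernel $e^{-\Lap} = \bigotimes_i e^{-\Lap_i}$. At two points differing only in coordinate $i$, its entry is $c \, t_i / (1 + t_i)$, where $c > 0$ does not depend on $i$ and
\[
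    t_i = \frac{e^{g_i} - 1}{g_i} = \int_0^1 e^{s g_i} \, \mathrm{d}s.
\]
If $e^{-\Lap}$ is a Hamming kernel, all $t_i$ are equal. Since the integral is strictly increasing in $g_i$, all $g_i$ are then equal.

(b) Here we do use eigenspaces; the eigenvalues below are those of \citet[Example~2.18]{deville2017}. For $S \subseteq \{1, \dots, n\}$, let $\m{E}_S$ be the Kronecker product whose $i$-th factor is $\m{I} - \m{J}_i / g_i$ if $i \in S$, and $\m{J}_i / g_i$ otherwise. These are nonzero, mutually orthogonal projections summing to $\m{I}$. With $\rho = e^{-\gamma}$, we have $\m{R}_\gamma = \bigotimes_i \big( (1 - \rho) \m{I} + \rho \m{J}_i \big)$. Hence $\Lap$ and $\m{R}_\gamma$ act on the range of $\m{E}_S$ as the scalars
\[
    \lambda_S = \sum_{i \in S} g_i
    \qquad \text{and} \qquad
    p_S(\rho) = (1 - \rho)^{|S|} \prod_{i \notin S} \big( 1 + (g_i - 1) \rho \big) > 0,
\]
respectively. In particular, each $\m{R}_\gamma$ is a Hamming kernel.

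The interpolation and positivity steps of Appendix~\ref{app:main} do not depend on the sizes. They show that every Hamming kernel is a $\Phi$-kernel if and only if every $\m{R}_\gamma$ is a function of $\Lap$. The latter holds if and only if $\lambda_S = \lambda_T$ implies $p_S(\rho) = p_T(\rho)$ for all $\rho \in (0,1)$, that is, $p_S = p_T$ as polynomials. The negative roots of $p_S$, with multiplicity, are $-1/(g_i - 1)$ for $i \notin S$. Thus $p_S$ determines, and is determined by, the multiset of sizes outside $S$, or equivalently the multiset of sizes inside $S$. This proves the claim.
\end{proof}

\begin{example}
For sizes $(2, 2, 4)$, \citet{doumont2025} exhibit a Hamming kernel that is not a $\Phi$-kernel, and \citet{oromi2026} use the same graph for a related counterexample. This agrees with part (b), since $2 + 2 = 4$. The former paper also describes the $\Phi$-kernels as the strictly smaller class, but by part (a) neither class contains the other. Concretely, the $\Phi$-kernel $\Lap^2 = 25 \m{I} - 10 \m{A} + \m{A}^2$ has entry $g_i - 12$ at two points differing only in coordinate $i$, so it takes both values $-10$ and $-8$ at distance one. For sizes $(2, 3)$, all subset sums are distinct, and the Hamming kernels form a proper subclass of the $\Phi$-kernels.
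\end{example}

\end{document}
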